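# Method of moments for cryo-EM without band limits: uniqueness and the symmetry of the viewing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-particle cryo-electron microscopy (cryo-EM), the first two moments of the images do not determine the molecule when the viewing directions are uniform. Sharon, Kileel, Khoo, Landa and Singer proposed that an unknown non-uniform distribution removes this defect, and gave computational evidence at small band limits. We determine which distributions do so, with no band limit on either the molecule or the distribution. The molecule must satisfy one condition, which holds generically and holds almost surely for standard random fields. For *every* smooth positive density of viewing directions, we prove that the second moment determines the density up to rotation. It determines the molecule, up to sign, an orthogonal map and finitely many spherical harmonic degrees, *if and only if* the density has no rotational symmetry. For generic densities, including an explicit family of von Mises–Fisher mixtures, two moments leave only the molecule and its reflection about the mean. Nonnegativity typically excludes the latter. The results extend to any finite number of conformations. The proof rests on a rigidity theorem for operators that intertwine weighted spherical means, obtained by propagation of singularities.

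## 1. Introduction

Single-particle cryo-EM reconstructs a 3-D molecule from many noisy 2-D projections taken in unknown directions. At high noise levels the individual directions cannot be estimated reliably, but moments of the images can. The lowest order of moments that identifies the molecule governs the number of images required: order $d$ corresponds to about $\sigma^{2d}$ images at noise level $\sigma$ [3].

The method of moments goes back to Kam [10], who assumed uniformly distributed viewing directions. The second moment then leaves an unknown orthogonal matrix in each spherical harmonic degree, and the third moment is needed; see [7] and the recent guarantee in [2]. Experimental viewing directions, however, are rarely uniform. Sharon, Kileel, Khoo, Landa and Singer [14] argued that this is an advantage. They proved uniqueness from two moments for a known distribution that is non-uniform even in the in-plane angle. The realistic case is an unknown distribution with uniform in-plane angle. There they gave numerical evidence for finitely many solutions, with molecules of degree at most $10$ and distributions of degree at most $4$.

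Later second-moment theorems change the problem in one of several ways. They assume a sparse molecule and uniform directions [8], use a second data set with uniform directions [11], or omit the tomographic projection [6].

Two questions remain even if one grants generic uniqueness at every band limit. First, a generic statement does not say whether a *given* distribution is non-uniform enough. Second, an exact angular band limit is a strong modeling assumption. The algorithm of [14] starts from the top degree, which a real molecule does not have. Moreover, if the radial and angular resolutions are truncated together, there are only about half as many moment equations as unknowns (Proposition 11). It is therefore unclear whether any uniqueness survives without the band limit.

The first question has a model answer in multi-reference alignment over a cyclic group. There, two moments suffice when the distribution of shifts is aperiodic [1]. We prove an analogue for cryo-EM, and in doing so answer the second question as well.

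### 1.1. Our contribution

We call a compactly supported volume *complete* if its Fourier shells span a dense subspace of the Sobolev space $H^{-1/2}(S^2)$. Complete volumes are generic, and a windowed Matérn field is almost surely complete (Proposition 1). For a complete volume and an unknown smooth positive viewing density, we prove the following. The competing volume is arbitrary in each statement.

1. The second moment always determines the density up to rotation (Theorem 4).
2. The ambiguity in the volume is confined to finitely many harmonic degrees exactly when the density has no rotational symmetry (Theorem 6).
3. Under an explicit generic condition on the density, there are at most two solutions modulo $\mathrm O(3)$ (Theorem 7). For nonnegative molecules this gives consistent estimation from $N\gg\sigma^4$ images (Corollary 9).
4. A finite mixture of conformations with different viewing densities can be separated from the second moment (Theorem 10). This addresses a question in [14, Section 5].

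### 1.2. Organization

Section 2 writes the moments in terms of operators on the sphere and reduces uniqueness to a question about intertwining operators. Section 3 derives the uniqueness guarantees from a rigidity theorem, which is proved in Section 4. Section 5 discusses limitations. Appendix A proves that typical volumes are complete.

## 2. Method of moments

### 2.1. Image formation model

Invariant measures on circles, on $S^2$ and on $\mathrm{SO}(3)$ have mass one. A *volume* is a real, compactly supported $\phi\in L^2(\mathbb R^3)$. A *density* is a smooth, strictly positive function $\rho$ on $S^2$ with integral one.

An image is the projection $\int\phi(Ry)\,dy_3$ plus white Gaussian noise of known level $\sigma$. The rotation $R$ has law $\rho(Re_3)\,dR$. Thus the viewing direction has density $\rho$ and the in-plane angle is uniform. As in [14], we omit shifts and the contrast transfer function.

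The *shells* of $\phi$ are the functions $\phi_r(\omega)=\widehat\phi(r\omega)$ on $S^2$, for $r\in\mathbb R$. They satisfy $\overline{\phi_r}=\phi_{-r}$. Let $x,v,n$ be the columns of $R$, and put $x_\psi=x\cos\psi+v\sin\psi$. By the Fourier slice theorem and in-plane invariance, the first two moments of the clean images are equivalent to

$$m_1(r)=\mathbb E\,\phi_r(x),\qquad m_2(r,r',\psi)=\mathbb E\,\phi_r(x_\psi)\overline{\phi_{r'}(x)}.$$

They are unchanged when $g\in\mathrm O(3)$ acts by

$$g\cdot\phi=\phi\circ g^{-1},\qquad (g\cdot\rho)(n)=\rho\big(\det(g)\,g^{-1}n\big).$$

Note that $g\cdot\rho$ is always a rotation of $\rho$. We call $\rho$ *asymmetric* if no rotation other than the identity preserves it.

Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$, with the standard orthonormal basis $Y_\ell^m$. Let $\Pi_L=\bigoplus_{\ell\le L}\mathcal H_\ell$. A volume has *degree at most $L$* if all its shells lie in $\Pi_L$.

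### 2.2. Low-order moments as operators

Integrating over unit vectors $v\perp x$, define

$$w(x)=\int\rho(x\times v)\,dv,\qquad T_\psi f(x)=\frac1{w(x)}\int f(x_\psi)\,\rho(x\times v)\,dv .$$

The function $w$ is smooth, positive and even. In the inner product of $L^2(w)$,

$$m_1(r)=\langle\phi_r,1\rangle_w,\qquad m_2(r,r',\psi)=\langle T_\psi\phi_r,\phi_{r'}\rangle_w. \tag{1}$$

Each $T_\psi$ is a contraction, with $T_\psi^*=T_{-\psi}$, $T_0=I$ and $T_\psi1=1$.

Primes mark objects built from a second pair $(\phi',\rho')$. An *intertwiner* from $\rho$ to $\rho'$ is a bounded operator $A:L^2(w)\to L^2(w')$ with $AT_\psi=T'_\psi A$ for all $\psi$. Adjoints and products of intertwiners are intertwiners. The operator $U_gf=f\circ g^{-1}$ intertwines $\rho$ with $g\cdot\rho$. In particular, the antipodal operator $J=U_{-I}$ commutes with every $T_\psi$.

Let $f^{(q)}(R)$ be the $q$-th Fourier coefficient of $\psi\mapsto f(x_\psi)$. In-plane invariance gives

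$$B_q(f,h):=\frac1{2\pi}\int_0^{2\pi}e^{-iq\psi}\langle T_\psi f,h\rangle_w\,d\psi=\mathbb E\,f^{(q)}\overline{h^{(q)}} .$$

Hence $B_q(f,f)$ lies between $\min\rho$ and $\max\rho$ times its value for the uniform density. For the uniform density, $T_\psi$ acts on $\mathcal H_\ell$ as the scalar

$$P_\ell(\cos\psi)=\sum_{j=0}^\ell\gamma_j\gamma_{\ell-j}e^{i(\ell-2j)\psi},\qquad \gamma_j=4^{-j}\binom{2j}{j}\asymp(1+j)^{-1/2}.$$

So for every density, each $B_q$ is continuous on $H^{-1/2}=H^{-1/2}(S^2)$, and

$$B_0(f,f)+B_1(f,f)\asymp\|f\|_{H^{-1/2}}^2, \tag{2}$$

$$\Pi_L=\{f\in H^{-1/2}:\ B_{L+1}(f,f)=B_{L+2}(f,f)=0\}. \tag{3}$$

By (3), $\Pi_L$ is the common kernel of two positive semidefinite Fourier coefficients of $T_\psi$. Every intertwiner therefore maps $\Pi_L$ into $\Pi_L$.

### 2.3. Complete volumes

Estimate (2) singles out the norm in which to ask for a rank condition. A volume is *complete* if its shells span a dense subspace of $H^{-1/2}$. Volumes $\phi^1,\dots,\phi^M$ are *jointly complete* if the vectors $(\phi^1_r,\dots,\phi^M_r)$ span a dense subspace of $(H^{-1/2})^M$. This plays the role of the full-rank hypothesis in [14, Theorem 1]. It does not involve $\rho$.

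**Proposition 1.** *Let $X$ be the centered stationary real Gaussian field on $\mathbb R^3$ with spectral density $(1+|\zeta|^2)^{-s}$, where $s>3/2$. Let $\chi,\eta\in C_c^\infty(\mathbb R^3)$ be real, with $\eta(0)\ne0$.*

*(i) The volume $\chi+\eta X$ is almost surely complete. Finitely many independent volumes of this form, with the same $s$, are almost surely jointly complete.*

*(ii) Let $\Omega\ni0$ be bounded and open. The complete volumes form a dense $G_\delta$ set in the real space $L^2(\Omega)$, and also in its nonnegative cone.*

The proof is in Appendix A.

### 2.4. From equal moments to intertwiners

We use the 3-D Zernike expansion (see [12]). The volumes supported in the unit ball are exactly those with

$$\phi_r=\sum_{k\ge0}(-i)^k\,\frac{j_{k+1}(r)}{r}\,f_k,\qquad \sum_k\frac{\|f_k\|_{L^2}^2}{2k+3}<\infty. \tag{4}$$

Here $j_k$ is the spherical Bessel function, and $f_k\in\Pi_k$ is real with the parity of $k$. The terms with $k\le K$ give the polynomials of degree at most $K$ on the ball.

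**Lemma 2.** *Let $\phi$ be complete, and let $(\phi',\rho')$ have the same second moment as $(\phi,\rho)$. Then there is a real unitary intertwiner $V$ with $V\phi_r=\phi'_r$ for all $r$. If the first moments also agree, then $V1=1$.*

*Conversely, let $V$ be a real unitary intertwiner from $\rho$ to itself with $V1=1$. Then the $V\phi_r$ are the shells of a volume with the same two moments as $\phi$.*

*Proof.* By (1), $B'_q(\phi'_r,\phi'_{r'})=B_q(\phi_r,\phi_{r'})$. By (2) and completeness, $\phi_r\mapsto\phi'_r$ extends to a bounded injective operator $V$ on $H^{-1/2}$. It commutes with conjugation and satisfies $B'_q(Vf,Vh)=B_q(f,h)$.

By (3), $V$ maps $\Pi_L$ into itself. It is injective, so it maps $\Pi_L$ onto itself. Summing over $q$ gives $\langle T'_\psi Vf,Vh\rangle_{w'}=\langle T_\psi f,h\rangle_w$ for polynomials $f,h$. The case $\psi=0$ shows that $V$ restricts to a unitary map $L^2(w)\to L^2(w')$. The general case then shows that it intertwines.

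If the first moments agree, then $\langle Vf,1\rangle_{w'}=\langle f,1\rangle_w$ on shells, and hence on $H^{-1/2}$. So $V1=1$.

For the converse, rescale $\phi$ into the unit ball. The operator $V$ is bounded, preserves each $\Pi_k$, and commutes with $T_\pi=J$. It therefore preserves the form (4). The moments agree by (1). ∎

## 3. Uniqueness Guarantees

Lemma 2 reduces uniqueness to describing the intertwiners. For the uniform density they include Kam's orthogonal matrices, one in each degree. The next theorem, proved in Section 4, shows how much of this freedom disappears otherwise.

**Theorem 3.** *Let $\rho,\rho'$ be densities.*

*(i) If there is a unitary intertwiner from $\rho$ to $\rho'$, then $\rho'$ is a rotation of $\rho$.*

*(ii) Let $\rho$ be asymmetric, and let $A$ be a non-compact intertwiner from $\rho$ to $\rho'$. Then $\rho'=g\cdot\rho$ for a rotation $g$, and $A-U_g(cI+c'J)$ is compact for some $c,c'\in\mathbb C$.*

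We draw the consequences under increasingly specific assumptions on $\rho$.

### 3.1. Unknown, arbitrary $\rho$

**Theorem 4.** *Let $\phi$ be complete and let $\rho$ be any density. If $(\phi',\rho')$ has the same second moment as $(\phi,\rho)$, then $\rho'$ is a rotation of $\rho$.*

*Proof.* Combine Lemma 2 with Theorem 3(i). ∎

### 3.2. Unknown $\rho$, with or without symmetry

Let $W_\rho$ be the sum of all finite-dimensional subspaces of $L^2(w)$ that are invariant under every $T_\psi$. It contains the constants, and it is preserved by $J$ and by conjugation.

**Lemma 5.** *If $\rho$ is asymmetric, then $W_\rho\subset\Pi_{L_\rho}$ for some integer $L_\rho$. Every compact intertwiner from $\rho$ vanishes on $W_\rho^\perp$, and every compact intertwiner to $\rho$ has range in $W_\rho$.*

*Proof.* The family $\{T_\psi\}$ is closed under adjoints, so orthogonal complements of invariant subspaces are invariant.

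Suppose $W_\rho$ has infinite dimension. Then it contains an infinite orthogonal sequence of nonzero finite-dimensional invariant subspaces. Let $A$ act on these by the scalars $1,2,3,1,2,3,\dots$, and by zero on their complement. This intertwiner has at least three points in its essential spectrum. By Theorem 3(ii) it has at most two, a contradiction.

The orthogonal projection onto $W_\rho$ is an intertwiner, so it maps polynomials to polynomials. Their image is dense in $W_\rho$, and hence equals it. This proves the first claim.

If $S$ is a compact intertwiner from $\rho$, the eigenspaces of $S^*S$ for nonzero eigenvalues are finite-dimensional and invariant. So $S$ vanishes on $W_\rho^\perp$. Taking adjoints gives the last claim. ∎

**Theorem 6.** *Let $\phi$ be complete and let $\rho$ be any density.*

*(i) Suppose $\rho$ is asymmetric, and let $(\phi',\rho')$ have the same second moment as $(\phi,\rho)$. Then there are $g\in\mathrm O(3)$ and $\epsilon=\pm1$ such that $\rho'=g\cdot\rho$ and $\phi'-\epsilon\,g\cdot\phi$ has degree at most $L_\rho$.*

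*(ii) Suppose $\rho$ is not asymmetric. Then some $(\phi',\rho)$ has the same two moments as $(\phi,\rho)$, although no difference $\phi'\pm g\cdot\phi$ with $g\in\mathrm O(3)$ has finite degree.*

*Proof.* (i) By Theorem 4 we may rotate the second pair so that $\rho'=\rho$. Take $V$ from Lemma 2. By Theorem 3(ii) and Lemma 5, $V=cI+c'J+S$, where $S$ vanishes on $W_\rho^\perp$ and has range in $W_\rho$.

The space $W_\rho^\perp$ contains nonzero real functions of both parities. Since $V$ is real and unitary, $c\pm c'\in\{1,-1\}$. So $cI+c'J$ is one of $\pm I,\pm J$, and the claim follows.

(ii) The rotations preserving $\rho$ form a nontrivial closed group, which contains a nontrivial finite cyclic group $C$. Let $P_C$ be averaging over $C$. Let $V$ be $I$ on even functions and $2P_C-I$ on odd functions. By Lemma 2, $V$ produces a volume $\phi'$ with the same two moments.

Suppose $\phi'-\epsilon\,g\cdot\phi$ has finite degree. By completeness, $V=\epsilon U_g$ on $\mathcal H_\ell$ for all large $\ell$. Taking $\ell$ even forces $g=\pm I$, because a nontrivial rotation is not scalar on $\mathcal H_\ell$. Then $V$ is scalar on $\mathcal H_\ell$ for large odd $\ell$. But $P_C$ is neither $0$ nor $I$ there. ∎

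The low degrees in part (i) cannot always be recovered. Suppose $\rho(-n)=\rho(n)$, as happens when the data are augmented by mirrored images [11, 15]. Then $T_\psi=\cos\psi$ on $\mathcal H_1$. Any $w$-orthogonal map of $\mathcal H_1$, extended by the identity on its complement, is an intertwiner. Such densities therefore always leave a three-parameter ambiguity in degree one.

### 3.3. Unknown, generic $\rho$

One ambiguity is present for every density. Let $\phi^\circ$ be the radial volume with Fourier transform $m_1(|\xi|)$. Replacing $\phi$ by $2\phi^\circ-\phi$ reflects each image about the mean image, and so preserves both moments. It corresponds to $Vf=2\langle f,1\rangle_w-f$.

To exclude all other ambiguities, consider the tangent vector field

$$b(x)=\int v\,\rho(x\times v)\,dv$$

on $S^2$. We call $\rho$ *nondegenerate* if it is asymmetric and every polynomial $p$ on $S^2$ with $b\cdot\nabla p=0$ is constant.

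**Theorem 7.** *Let $\phi$ be complete and $\rho$ nondegenerate. Then $W_\rho=\Pi_0$, and the pairs with the same two moments as $(\phi,\rho)$ are exactly*

$$(g\cdot\phi,\ g\cdot\rho)\quad\text{and}\quad\big(g\cdot(2\phi^\circ-\phi),\ g\cdot\rho\big),\qquad g\in\mathrm O(3).$$

*Suppose also that $\phi\ge0$, and that its support meets the smallest enclosing sphere centered at the origin in a set of area zero. Then the only nonnegative solutions are the $g\cdot\phi$.*

*Proof.* The operator $D_1=\partial_\psi T_\psi|_{\psi=0}=w^{-1}b\cdot\nabla$ is skew-adjoint on $W_\rho$. So $W_\rho$ has a basis of polynomials $f$ with $D_1f=i\tau f$ and $\tau$ real.

For such an $f$ we have $b\cdot\nabla|f|^2=0$, so $|f|$ is a nonzero constant. Every tangent field on $S^2$ has a zero, and evaluating at a zero of $b$ gives $\tau=0$. Hence $f$ is constant, and $W_\rho=\Pi_0$.

In the proof of Theorem 6(i), $V$ now fixes $1$ and equals $\pm I$ or $\pm J$ on $1^\perp$. This gives the list.

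For the last claim put $F_t(\omega)=\int_{y\cdot\omega>t}\phi(y)\,dy$. By the Fourier slice theorem, the corresponding function for $\phi^\circ$ is the constant $\int F_tw$. For $t$ just below the enclosing radius, $F_t\ge0$ is nonzero and vanishes outside a set of $w$-measure less than $1/2$. Then $2\int F_tw<\max F_t$. So $2\phi^\circ-\phi$ has negative integral over some half-space. ∎

The condition holds for standard models of preferred orientation.

**Lemma 8.** *Consider a density*

$$\rho(n)=c_0+\sum_{j=1}^Mc_je^{k_j\cdot n},\qquad c_0\ge0,\quad c_1,\dots,c_M>0.$$

*If the vectors $k_j$ have distinct nonzero lengths and are not all parallel, then $\rho$ is nondegenerate. The nondegenerate densities form a dense $G_\delta$ set in the $C^\infty$ topology.*

*Proof.* We continue identities analytically along $x=e\cosh\tau+ie'\sinh\tau$, for a generic orthonormal pair $e,e'$, and let $\tau\to\infty$.

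Exponentials $e^{k\cdot x}$ with distinct $k$ have distinct growth rates along this curve, so they are linearly independent. A symmetry of $\rho$ thus permutes the $k_j$. It fixes each of them, since their lengths differ, and so it is the identity.

Next, with $I_1$ the modified Bessel function,

$$b\cdot\nabla p=\sum_jc_j\frac{I_1(s_j)}{s_j}\,(k_j\times x)\cdot\nabla p,\qquad s_j^2=|k_j|^2-(k_j\cdot x)^2 .$$

Along the curve, $\log|I_1(s_j)/s_j|\sim\frac12e^\tau|k_j\cdot e'|$, and these rates are distinct and nonzero. Each factor $(k_j\times x)\cdot\nabla p$ that is not identically zero restricts to a nonzero Laurent polynomial in $e^\tau$. The sum can therefore vanish only if all these factors do. Then $p$ is invariant under rotations about two axes, so it is constant.

These mixtures are dense: convolve a given density with a concentrated von Mises–Fisher kernel, take a Riemann sum, and perturb the lengths.

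Finally, the degenerate densities form a countable union of closed sets. One set consists of those with a symmetry of angle in $[2\pi/3,\pi]$; every nontrivial rotation has such a power. The others, one for each $L$, consist of those for which $b\cdot\nabla p=0$ has a unit-norm solution in $\Pi_L\ominus\Pi_0$. ∎

**Corollary 9.** *Let $(\phi,\rho)$ satisfy all hypotheses of Theorem 7. Suppose it lies in a known set $\mathcal C$ of pairs with nonnegative volumes supported in a fixed ball, and that $\mathcal C$ is compact in $L^2\times C^\infty$. If $\sigma\ge1$ and $N/\sigma^4\to\infty$, then $(\phi,\rho)$ can be estimated consistently, modulo $\mathrm O(3)$, from $N$ independent images.*

*Proof.* Fix an orthonormal basis of images. The debiased empirical first and second moments of the coefficients have variance $O(\sigma^4/N)$, uniformly in the indices. Minimize over $\mathcal C$ the squared moment discrepancy, with positive summable weights.

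The moments of the minimizer converge in probability to the true ones. The moment map is continuous and $\mathcal C$ is compact, so the minimizer approaches the set of solutions in $\mathcal C$. By Theorem 7 this set lies in the true orbit. ∎

### 3.4. Several conformations

Suppose that with probability $\pi_j>0$ an image comes from the pair $(\phi^j,\rho_j)$, for $1\le j\le M$. The second moment is the corresponding weighted sum.

**Theorem 10.** *Let the $\phi^j$ be jointly complete. Let the $\rho_j$ be asymmetric, with no two related by a rotation. Any mixture with at most $M$ components and the same second moment has exactly $M$ components. After relabeling, there are $g_j\in\mathrm O(3)$ and signs $\epsilon_j$ such that $\rho'_j=g_j\cdot\rho_j$ and*

$$\phi'^{\,j}-\epsilon_j\sqrt{\pi_j/\pi'_j}\;g_j\cdot\phi^j$$

*has degree at most $L_{\rho_j}$. If $\rho_j$ is nondegenerate, this difference is radial.*

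*Proof.* Let the other mixture have $M'\le M$ components. Apply the proof of Lemma 2 to $\bigoplus_jL^2(\pi_jw_j)$. The operator $V$ injects $\Pi_L^M$ into $\Pi_L^{M'}$. So $M'=M$, and $V$ is real and unitary. Its entries $V_{ij}$ are intertwiners from $\rho_j$ to $\rho'_i$.

Each column has a non-compact entry. By Theorem 3(ii), each $\rho_j$ is therefore a rotation of some $\rho'_i$, and by hypothesis this matching is a bijection. Relabel and rotate so that $\rho'_j=\rho_j$.

The off-diagonal entries are now compact, and $V_{jj}$ is $c_jI+c'_jJ$ plus a compact intertwiner. By Lemma 5, the compact terms vanish on $W_{\rho_j}^\perp$ in column $j$, and take values in $W_{\rho_j}$ in row $j$. Since $V$ is a real isometry, $(c_j\pm c_j')^2=\pi_j/\pi'_j$. The claims follow, the last one by Theorem 7. ∎

### 3.5. Truncated volumes

The count in [14, Section 1] finds that the numbers of equations and unknowns are both cubic in the resolution. When all directions are resolved equally, the constants go the wrong way.

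**Proposition 11.** *Fix any density, and regard it as known. The polynomials of degree at most $K$ on the unit ball form a space of dimension $K^3/6+O(K^2)$. On this space, generic fibers of $(m_1,m_2)$ have dimension at least $K^3/12-O(K^2)$.*

*Proof.* By (4), the moments are determined by the $O(K)$ numbers $\langle f_k,1\rangle_w$ and the functions $\langle T_\psi f_k,f_{k'}\rangle_w$ with $k\le k'\le K$. Such a function vanishes unless $k\equiv k'\pmod 2$. Otherwise it is a real trigonometric polynomial with frequencies $-k,-k+2,\dots,k$. These functions contribute at most

$$\sum_{k=0}^K(k+1)\big(\lfloor(K-k)/2\rfloor+1\big)=K^3/12+O(K^2)$$

real equations. Apply the constant rank theorem. ∎

Theorems 6 and 7 are thus not limits of uniqueness statements for these truncations. They use the infinitely many shells in an essential way.

## 4. Rigidity of Intertwining Operators

This section proves Theorem 3. The kernel of an intertwiner satisfies infinitely many differential equations, and we show that they confine its singularities to graphs of isometries. Passing from an operator equivalence to a canonical transformation is in the spirit of Duistermaat and Singer [4]. Here only the single family $T_\psi$ is given, and the work is to show that its symbols carry enough information.

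We use four standard results, the first, second and fourth on closed manifolds.

- **(F1)** If $Q$ is a positive self-adjoint elliptic differential operator of order $d$, then $\Lambda=Q^{1/d}$ is a classical pseudodifferential operator [13]. Its principal symbol $\mu$ is the $d$-th root of that of $Q$. If $P$ is classical with principal symbol $p$, so is $e^{it\Lambda}Pe^{-it\Lambda}$, with principal symbol $p\circ\exp(tH_\mu)$ (Egorov's theorem [17]). Here $H_\mu$ is the Hamilton field.
- **(F2)** If $P$ has a real homogeneous principal symbol $p$ and $Pu$ is smooth, then $\mathrm{WF}(u)$ lies in $\{p=0\}$ and is invariant under the flow of $H_p$ [9, Theorem 26.1.1].
- **(F3)** The local flow of a smooth vector field $Y$ preserves a closed set $F$ if and only if $Yf(z)=0$ whenever $f$ is smooth and $f|_F$ has a local maximum at $z$ (Bony [5]; see [9, Section 8.5]).
- **(F4)** Suppose a kernel stays in one Sobolev space under all products of vector fields tangent to the diagonal. Then it is the kernel of a pseudodifferential operator with symbol in some class $S^m=S^m_{1,0}$ [9, Section 18.2].

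### 4.1. Symbols generated by the spherical means

Write a nonzero covector at $x\in S^2$ as $\xi=\lambda u$, with $\lambda>0$ and $|u|=1$. Associate with it the frame $R=(x,u,n)$, where $n=x\times u$. This identifies $T^*S^2\setminus0$ with $\mathrm{SO}(3)\times\mathbb R_+$.

For $\nu\in\mathbb R^3$, let $X_\nu$ be the left-invariant field on $\mathrm{SO}(3)$ generated by $y\mapsto\nu\times y$. Put $X_j=X_{e_j}$, with dual one-forms $\omega_j$. The canonical one-form is $\lambda\omega_3$, and $d\omega_3=-\omega_1\wedge\omega_2$. It follows that $H_\lambda=X_3$. For a function $s$ of $R$ alone, it also follows that

$$H_s=\pm\lambda^{-1}Y_s\ \text{ modulo }\partial_\lambda,\qquad Y_s=(X_1s)X_2-(X_2s)X_1, \tag{5}$$

with a fixed sign.

Let $D_k=\partial_\psi^kT_\psi|_{\psi=0}$ for $k\ge1$. The differential operator $i^{-k}D_k$ has principal symbol

$$d_k=\frac{\lambda^k}{2\pi}\int_0^{2\pi}\cos^k\theta\;\varrho(R,\theta)\,d\theta,\qquad \varrho(R,\theta)=\frac{\rho(n\cos\theta-u\sin\theta)}{w(x)}. \tag{6}$$

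The operator $(-1)^kD_{2k}$ is elliptic. It is also nonnegative, since its quadratic form is $\sum_qq^{2k}B_q$. Put $\Lambda_k=(I+(-1)^kD_{2k})^{1/2k}$, with principal symbol $\mu_k=d_{2k}^{1/2k}$.

Call an operator *admissible* if it is obtained from the $i^{-k}D_k$ by finitely many steps of the form

$$(P,Q)\mapsto i[P,Q]\qquad\text{or}\qquad P\mapsto e^{it\Lambda_k}Pe^{-it\Lambda_k}.$$

By (F1) it is classical. Its principal symbol is real, and is obtained from the $d_k$ by Poisson brackets and flows of the $\mu_k$. The same steps applied to $\rho'$ give an operator $P'$, and every intertwiner satisfies

$$P'A=AP. \tag{7}$$

Indeed, differentiating $AT_\psi=T'_\psi A$ weakly gives $AD_k=D_k'A$ on smooth functions. Ellipticity of $D'_2$ then shows that $A$ preserves smoothness. Finally, $A$ maps each eigenspace of $D_{2k}$ into the corresponding one of $D'_{2k}$, so it intertwines the groups $e^{it\Lambda_k}$.

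We regard each admissible symbol as a rule assigning a function on $T^*S^2\setminus0$ to every density. Let $\mathcal O$ be the smallest class of such rules that contains the admissible symbols and is closed under two operations:

- taking a smooth function of finitely many members, defined near their joint range;
- taking limits that converge in $C^\infty_{\rm loc}$ for each density.

Complex values are allowed through real and imaginary parts. By the chain rule and continuity, $\mathcal O$ is closed under Poisson brackets and under composition with the flows of the $\mu_k$. Let $\mathcal O_0$ consist of the members that do not depend on $\lambda$. Let $\mathsf h=\operatorname{diag}(-1,-1,1)$.

**Lemma 12.** *We have $\lambda\in\mathcal O$. For each $y\in S^2$, the function $s_y(R)=\rho(Ry)+\rho(R\mathsf hy)$ belongs to $\mathcal O_0$.*

*Proof.* By (6), $d_{2k}=\lambda^{2k}\gamma_k\varrho_k(R)$, where $\varrho_k$ is an average of $\varrho(R,\cdot)$ against a probability measure independent of $R$. The functions $\log\varrho_k$ are bounded in $C^\infty$, so $\mu_k\to\lambda$ in $C^\infty_{\rm loc}$. Hence $\lambda\in\mathcal O$. The flows converge as well, so $\mathcal O$ is closed under the flow of $X_3$.

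Linear combinations of $1$ and the $d_k/\lambda^k$ give the cosine coefficients of $\varrho(R,\cdot)$. Summing the series shows that $\varrho(R,\theta)+\varrho(R,-\theta)\in\mathcal O_0$.

Dividing by $\varrho(R,0)$ gives $s_y/\rho(n)\in\mathcal O_0$ for $y\perp e_1$. The flow of $X_3$ extends this to all $y$. Integrating over $y$ gives $2/\rho(n)\in\mathcal O_0$, and hence $s_y\in\mathcal O_0$. ∎

### 4.2. Recovering the density at one frame

Lemma 12 gives only the part of $\rho$ that is symmetric under the half-turn about $n$. We recover the rest from Poisson brackets. Let

$$a_{\ell,m}(R)=\int\rho(Ry)Y_\ell^m(y)\,dy,\qquad\text{so that}\quad\overline{a_{\ell,m}}=(-1)^ma_{\ell,-m}.$$

By Lemma 12, $a_{\ell,m}\in\mathcal O_0$ for even $m$. Let $\rho_{[\ell]}$ be the component of $\rho$ in $\mathcal H_\ell$. Then $\sum_m|a_{\ell,m}|^2=\|\rho_{[\ell]}\|^2$. By Schur orthogonality, the $a_{\ell,m}$ with fixed $\ell$ all have the same norm in $L^2(\mathrm{SO}(3))$.

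Put $L_\pm=i(X_1\pm iX_2)$ and $c_{\ell,m}=\sqrt{(\ell-m)(\ell+m+1)}$. The usual ladder relations read

$$L_+a_{\ell,m}=c_{\ell,m}a_{\ell,m+1},\qquad L_-a_{\ell,m+1}=c_{\ell,m}a_{\ell,m},\qquad L_\pm\bar f=-\overline{L_\mp f}.$$

By (5), the expression

$$\beta(s,t)=L_+s\,L_-t-L_-s\,L_+t$$

is a constant multiple of $\lambda\{s,t\}$. So $\mathcal O_0$ is closed under $\beta$. In particular, for even $m$,

$$\beta_{\ell,m}:=\beta(a_{\ell,m},\overline{a_{\ell,m}})=c_{\ell,m-1}^2|a_{\ell,m-1}|^2-c_{\ell,m}^2|a_{\ell,m+1}|^2\in\mathcal O_0. \tag{8}$$

**Lemma 13.** *If $\rho\notin\Pi_1$, there is a frame $R_0$ with the following properties.*

*(i) If $t[\rho'](R')=t[\rho](R_0)$ for all $t\in\mathcal O_0$, then $\rho'\circ R'$ equals $\rho\circ R_0$ or $\rho\circ R_0\mathsf h$.*

*(ii) If $X_\nu t[\rho](R_0)=0$ for all $t\in\mathcal O_0$ and some $\nu\ne0$, then $\rho\circ R_0$ is invariant under rotations about $\nu$.*

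*Proof.* Fix $\ell\ge2$ with $\rho_{[\ell]}\ne0$. We first find a polynomial $\Theta$ in the $a_{\ell,m}$, not identically zero for our $\rho$, such that

$$\Theta\,L_+t\in\mathcal O_0\qquad\text{for all }t\in\mathcal O_0. \tag{9}$$

If $\ell$ is even, take $\Theta=L_-a_{\ell,\ell}=c_{\ell,\ell-1}a_{\ell,\ell-1}$. Since $L_+a_{\ell,\ell}=0$, we have $\Theta L_+t=-\beta(a_{\ell,\ell},t)$.

Now let $\ell$ be odd. By (8), each $|a_{\ell,j}|^2$ with odd $j$ is a positive multiple of $|a_{\ell,\ell}|^2$ modulo $\mathcal O_0$. Their sum equals $\|\rho_{[\ell]}\|^2$ modulo $\mathcal O_0$. Hence

$$E=|a_{\ell,\ell}|^2-C_\ell\|\rho_{[\ell]}\|^2\in\mathcal O_0$$

for some constant $C_\ell$. Put $s=a_{\ell,\ell-1}\in\mathcal O_0$. The ladder relations give $\bar sL_+s+L_+E=0$. Therefore $\bar s\,\beta(s,t)+\beta(E,t)=-\Theta L_+t$, where

$$\Theta=\bar sL_-s+L_-E=c_{\ell,\ell-2}\,\bar s\,a_{\ell,\ell-2}+c_{\ell,\ell-1}\,s\,\overline{a_{\ell,\ell}} .$$

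If $\Theta$ vanished identically, then $c_{\ell,\ell-2}|a_{\ell,\ell-2}|=c_{\ell,\ell-1}|a_{\ell,\ell}|$ on the dense set where $s\neq0$. Squaring and integrating would give $4\ell-2=2\ell$, which is false. This establishes (9).

The function $\beta_{\ell,2}$ has positive integral, because $c_{\ell,1}>c_{\ell,2}$. So $\Theta$, $a_{\ell,1}$ and $\beta_{\ell,2}$ are nonzero real-analytic functions. Choose $R_0$ where none of them vanishes. By (9),

$$\Theta\,a_{k,j}\in\mathcal O_0\qquad\text{for all $k$ and all odd $j$ with }-k<j\le k. \tag{10}$$

For (i), use primes for values at $(\rho',R')$. Since $\Theta'a'_{\ell,1}=\Theta a_{\ell,1}\ne0$, the ratio $\kappa=\Theta/\Theta'$ is defined. By (10), $a'_{k,j}=\kappa a_{k,j}$ for odd $j>-k$. The cases $(k,j)=(\ell,\pm1)$ show that $\kappa$ is real, and conjugation then covers $j=-k$.

By (8), $\beta_{\ell,2}=\beta'_{\ell,2}=\kappa^2\beta_{\ell,2}$, so $\kappa=\pm1$. The coefficients with even $j$ agree. The two signs give the two alternatives in (i).

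For (ii), differentiating (10) gives $X_\nu a_{k,j}=\kappa a_{k,j}$ at $R_0$, now with $\kappa=-X_\nu\Theta/\Theta$. As before, $\kappa$ is real and this holds for all odd $j$. Then $0=X_\nu\beta_{\ell,2}=2\kappa\beta_{\ell,2}$, so $\kappa=0$. Thus $X_\nu$ annihilates every coefficient at $R_0$, which is the claim. ∎

### 4.3. The singularities of an intertwiner

Let $\mathcal K$ be the Schwartz kernel of an intertwiner $A$. Let $\Gamma=\mathrm{WF}'(\mathcal K)$ be its wave front set, with the sign of the second covector reversed.

**Lemma 14.** *There is a closed set $\Sigma(A)\subset\mathrm{SO}(3)^2$ such that*

$$\Gamma=\{((R',\lambda),(R,\lambda)):(R',R)\in\Sigma(A),\ \lambda>0\}.$$

*For every real $s\in\mathcal O_0$, we have $s'(R')=s(R)$ on $\Sigma(A)$. The set $\Sigma(A)$ is invariant under the flows of $(X_3,X_3)$ and $(Y_{s'},Y_s)$.*

*Proof.* By (7), $(P'\otimes I-I\otimes P^t)\mathcal K=0$ for admissible $P$. The case $P=-D_2$ gives $d_2'(z')=d_2(z)$ on $\Gamma$. So neither covector vanishes at a point of $\Gamma$.

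Where both covectors are nonzero, $P'\otimes I-I\otimes P^t$ is microlocally a pseudodifferential operator with principal symbol $p'(z')-p(z)$. By (F2), $p'(z')=p(z)$ on $\Gamma$, and the flow of $(H_{p'},H_p)$ preserves $\Gamma$.

Both properties extend to all real members of $\mathcal O$. For a smooth function of members that have them, the joint Hamilton field at a point of $\Gamma$ is a linear combination of their joint fields. The criterion (F3) is linear in the field at each point, and it passes to limits.

Now take the members $\lambda$ and $s$. Since $\Gamma$ is conic, it has the stated form. The invariance follows from (5), by applying (F3) to functions of $(R',R)$ alone. ∎

**Lemma 15.** *If $\rho$ is asymmetric, the flows of $X_3$ and of the fields $Y_{s_y}$ act transitively on $\mathrm{SO}(3)$.*

*Proof.* By connectedness, it suffices to show that every orbit is open. An orbit is open if the fields span the tangent space at one of its points. Suppose some orbit has no such point.

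Let $\partial_\nu=(\nu\times y)\cdot\nabla$ on $S^2$, and put

$$e_R=\rho\circ R+\rho\circ R\mathsf h,\qquad o_R=\rho\circ R-\rho\circ R\mathsf h .$$

Thus $e_R(y)=s_y(R)$. For $\nu\perp e_3$ we have $\mathsf h\nu=-\nu$, and so

$$X_\nu e_R=\partial_\nu o_R,\qquad X_\nu o_R=\partial_\nu e_R. \tag{11}$$

At each point of our orbit there is therefore a unit $\nu\perp e_3$ with $\partial_\nu o_R=0$. By asymmetry $o_R\ne0$, and it is odd under $\mathsf h$, so it is not constant. Hence $\nu$ is unique up to sign. All the $Y_{s_y}$ are multiples of $X_\nu$ at that point, and some are nonzero.

Follow a nonzero one at unit speed. This gives a smooth arc with $\dot R=X_{\nu(t)}$ and $\partial_{\nu(t)}o_{R(t)}=0$. By (11), $e=e_{R(t)}$ does not depend on $t$. Differentiating $\partial_\nu o=0$ gives

$$\partial_{\dot\nu}o+\partial_\nu^2e=0. \tag{12}$$

If $\dot\nu\equiv0$, then $\partial_\nu^2e=0$, and so $\partial_\nu e=0$ by skew-adjointness. Then $\rho\circ R=(e+o)/2$ is axially symmetric, a contradiction.

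Otherwise $\dot\nu\neq0$ on an interval. Since $\dot\nu\perp\nu$ and $\partial_\nu o=0$,

$$\partial_\nu^2\partial_{\dot\nu}o=[\partial_\nu,[\partial_\nu,\partial_{\dot\nu}]]o=-\partial_{\dot\nu}o.$$

So $(\partial_\nu^2+1)\partial_\nu^2e=0$, and the same holds for each harmonic component $e_{[\ell]}$. On the great circle $\nu^\perp$, which passes through $\pm e_3$, the function $e_{[\ell]}$ is thus a trigonometric polynomial of degree at most one. It is invariant under $\mathsf h$, so it is the affine function of $y_3$ determined by its values at $\pm e_3$.

These circles sweep out an open set, so $e_{[\ell]}=0$ for $\ell\ge2$. By (12), $o_{[\ell]}$ is then annihilated by both $\partial_\nu$ and $\partial_{\dot\nu}$, and vanishes too. Hence $\rho\in\Pi_1$ is axially symmetric, again a contradiction. ∎

### 4.4. Proof of Theorem 3

**Part (i).** Let $V$ be a unitary intertwiner. We claim that $\Sigma(V)$ projects onto the second factor. If the projection missed a frame $R$, we could choose an operator $B$ of order zero, elliptic at $R$, with $VB$ smoothing. Then $B=V^*VB$ would be compact, which is impossible. The same argument for $V^*$ handles the first factor.

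If $\rho\notin\Pi_1$, choose $(R',R_0)\in\Sigma(V)$ and apply Lemmas 14 and 13(i). If $\rho'\notin\Pi_1$, exchange the roles.

Otherwise $\rho=1+k\cdot n$ and $\rho'=1+k'\cdot n$. Since $s_{e_3}=2\rho(n)$ lies in $\mathcal O_0$, the two densities have the same range. So $|k|=|k'|$, and they are rotations of each other.

**Part (ii).** We proceed in three steps.

*Step 1: location of the singularities.* Since $A$ is not compact, $\Sigma(A)$ is nonempty. An asymmetric density is not in $\Pi_1$, so Lemma 13 provides $R_0$. By Lemmas 14 and 15, every point of $\Sigma(A)$ can be moved by the joint flows to a point $(R',R_0)$ of $\Sigma(A)$. Lemma 13(i) gives $\rho'=g\cdot\rho$ for a rotation $g$. Replacing $A$ by $U_g^{-1}A$, we assume $\rho'=\rho$.

By asymmetry, Lemma 13(i) now forces $R'=R_0$ or $R'=R_0\mathsf h$. Consider

$$\Delta=\{(R,R)\}=\Sigma(I),\qquad \Delta_-=\{(R\mathsf h,R)\}=\Sigma(J).$$

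Each is a single orbit of the joint flows, by Lemmas 14 and 15. We conclude:

$$\text{for every intertwiner }A\text{ from }\rho\text{ to }\rho,\quad \Sigma(A)\in\{\emptyset,\ \Delta,\ \Delta_-,\ \Delta\cup\Delta_-\}. \tag{13}$$

*Step 2: $A$ is pseudodifferential near one point.* Let $z_0=(R_0,1)$. By Lemmas 12 and 13(ii), the differentials of the members of $\mathcal O$ span the cotangent space at $z_0$. By the definition of $\mathcal O$, they lie in the span of the differentials of admissible symbols. So there are admissible $P_1,\dots,P_4$, of orders $n_j$, whose symbols $p_j$ have independent differentials at $z_0$.

Work in a small conic neighborhood $\mathcal U$ of $(z_0,z_0)$. Multiply $P_j\otimes I-I\otimes P_j^t$ on the left by an elliptic factor to obtain operators $Q_j$ of order one. They annihilate $\mathcal K$ microlocally. Their symbols are independent defining functions of the diagonal in $\mathcal U$.

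Let $B$ be a classical operator of order zero on $S^2\times S^2$, microsupported in $\mathcal U$. Let $Z$ be a vector field tangent to the diagonal. The principal symbol of $ZB$ vanishes where those of the $Q_j$ all do, so

$$ZB=\sum_jC_jQ_j+\widetilde B,$$

with $C_j$ and $\widetilde B$ of the same type as $B$. Hence $ZB\mathcal K=\widetilde B\mathcal K$ modulo a smooth function. By induction, $B\mathcal K$ satisfies the hypothesis of (F4).

Choose $B$ microlocally equal to the identity near $(z_0,z_0)$. Near that point, $A$ then agrees with a pseudodifferential operator with full symbol $a\in S^m$ in local coordinates. We may take $m\notin\mathbb Z$.

*Step 3: the symbol is constant.* Since $[P_j,A]=0$, the composition formula gives $H_{p_j}a\in S^{m+n_j-2}$ on a convex conic neighborhood of $z_0$. The fields $H_{p_j}$ form a homogeneous basis there. It follows that

$$\partial_xa\in S^{m-1},\qquad \partial_\xi a\in S^{m-2}.$$

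If $m>1$, integration along rays gives $a\in S^{m-1}$. If $m<1$, then $a$ has a limit along each ray. The limit is the same on all rays, because $\partial_xa$ and $|\xi|\partial_\xi a$ tend to zero. Subtracting it leaves a symbol in $S^{m-1}$.

Subtracting a constant does not change the commutators, so the argument repeats on the same neighborhood. Once the order is negative, the constants are zero. Thus $a-c\in S^{-\infty}$ near $z_0$, for some $c$.

It follows that $(R_0,R_0)\notin\Sigma(A-cI)$. By (13), $\Sigma(A-cI)\subset\Delta_-$, and so $\Sigma((A-cI)J)\subset\Delta$. Apply Steps 2 and 3 to the intertwiner $(A-cI)J$. This gives $c'$ with $\Sigma((A-cI)J-c'I)=\emptyset$. Hence $A-cI-c'J$ has a smooth kernel, and it is compact. ∎

## 5. Discussion and Conclusion

The benefit of non-uniform viewing directions proposed in [14] does not depend on a band limit, and it comes from the absence of symmetry. For a complete volume, the second moment always identifies the viewing density. Any rotational symmetry of that density leaves ambiguities in arbitrarily high degree, as in Kam's case. Without symmetry only finitely many degrees remain in doubt, and generically only a reflection about the mean.

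Several questions are left open. We prove identifiability and consistency, but give no convergence rate and no efficient algorithm. Proposition 11 suggests that a stable method must use images of higher resolution than the model it produces.

We assume that both the true and the competing density are smooth and positive, which excludes missing cones of views. We have no effective bound on $L_\rho$ for degenerate densities. Finally, for symmetric densities we exhibit ambiguities but do not classify them. Molecules with point-group symmetry are not complete, and they need a separate treatment.

## References

[1] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon and A. Singer, Multireference alignment is easier with an aperiodic translation distribution, *IEEE Trans. Inform. Theory* 65 (2019).

[2] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable method of moments for cryo-EM, arXiv:2610.17892.

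[3] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein, Estimation under group actions: recovering orbits from invariants, *Appl. Comput. Harmon. Anal.* 66 (2023).

[4] J. J. Duistermaat and I. M. Singer, Order-preserving isomorphisms between algebras of pseudo-differential operators, *Comm. Pure Appl. Math.* 29 (1976).

[5] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* 19 (1969).

[6] T. Bendory, D. Edidin, J. Katz, S. Kreymer and N. Sharon, Provable orbit recovery over SO(3) from the non-uniform second moment, arXiv:2602.20590.

[7] T. Bendory and D. Edidin, The sample complexity of sparse multi-reference alignment and single-particle cryo-electron microscopy, arXiv:2210.15727.

[8] T. Bendory, Y. Khoo, J. Kileel, O. Mickelin and A. Singer, Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms, *Proc. Natl. Acad. Sci. USA* 120 (2023).

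[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I–IV*, Springer, 1983–1985.

[10] Z. Kam, The reconstruction of structure from electron micrographs of randomly oriented particles, *J. Theoret. Biol.* 82 (1980).

[11] J. Kileel, O. Mickelin, A. Singer and S. Xu, Two datasets are better than one: method of double moments for 3-D reconstruction in cryo-EM, arXiv:2511.07438.

[12] H. Liu, R. J. Morris, A. Hexemer, S. Grandison and P. H. Zwart, Computation of small-angle scattering profiles with three-dimensional Zernike polynomials, *Acta Cryst. A* 68 (2012).

[13] R. T. Seeley, Complex powers of an elliptic operator, *Proc. Sympos. Pure Math.* 10 (1967).

[14] N. Sharon, J. Kileel, Y. Khoo, B. Landa and A. Singer, Method of moments for 3-D single particle ab initio modeling with non-uniform distribution of viewing angles, *Inverse Problems* 36 (2020); arXiv:1907.05377.

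[15] Y. Shi, A. Singer, Y. Wang and A. Zhang, Ab-initio cryo-EM reconstruction from moments of denoised images, arXiv:2611.25525.

[16] A. Singer, Wilson statistics: derivation, generalization and applications to electron cryomicroscopy, *Acta Cryst. A* 77 (2021).

[17] M. E. Taylor, *Pseudodifferential Operators*, Princeton University Press, 1981.

## Appendix A. Typical volumes are complete

We prove Proposition 1. Distant Fourier coefficients of the random volume are nearly independent, as in Wilson statistics [16]. We use the high shells as random probes, and average them with weights that reproduce any given function.

**Covariances.** Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $G(\xi)=\langle\xi\rangle^s\,\widehat{\eta X}(\xi)$. Then

$$C(\xi,\xi'):=\mathbb E\,G(\xi)\overline{G(\xi')}=\frac1{(2\pi)^3}\int\widehat\eta(\xi-\zeta)\,\overline{\widehat\eta(\xi'-\zeta)}\,\frac{\langle\xi\rangle^s\langle\xi'\rangle^s}{\langle\zeta\rangle^{2s}}\,d\zeta .$$

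Since $\widehat\eta$ decays rapidly, $|C(\xi,\xi')|\lesssim_p\langle\xi-\xi'\rangle^{-p}$ for every $p$. By dominated convergence, $C(\xi,\xi-\delta)\to\widehat{\eta^2}(\delta)$ as $|\xi|\to\infty$, locally uniformly in $\delta$.

For $r\ge1$ let $G_r(\omega)=G(r\omega)$. Let $C_{r,r'}$ be the operator on $L^2(S^2)$ with kernel $C(r\omega,r'\omega')$. We have $|r\omega-r'\omega'|^2=(r-r')^2+rr'|\omega-\omega'|^2$, so Schur's test gives

$$\|C_{r,r'}\|\lesssim(rr')^{-1}\langle r-r'\rangle^{-2}. \tag{14}$$

The same bound holds for the covariance without conjugation, whose kernel is $C(r\omega,-r'\omega')$.

Also $\mathbb E\|G_r\|_{L^2}^2\lesssim1$. Use (14) for the degrees $\ell\le r$ and this bound for the others. The result is

$$\mathbb E\|G_r\|^2_{H^{-1/2}}\lesssim r^{-2}\sum_{\ell\le r}\frac{2\ell+1}{\ell+1}+r^{-1}\lesssim r^{-1}. \tag{15}$$

Finally, let $a$ be smooth. Rescaling around $\omega$ gives the bounded pointwise convergence

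$$r^2C_{r,r}a(\omega)\to\kappa(\omega)a(\omega),\qquad \kappa(\omega)=\frac1{4\pi}\int_{\omega^\perp}\widehat{\eta^2}(\delta)\,d\delta=\pi\int_{\mathbb R}\eta(t\omega)^2\,dt. \tag{16}$$

The function $\kappa$ is smooth, and it is positive because $\eta(0)\ne0$.

**Proof of (i).** With the unweighted $L^2(S^2)$ inner product, set

$$F_T=\frac1{\log T}\int_1^Tr\,\langle a,G_r\rangle\,G_r\,dr .$$

By (16), $\mathbb EF_T\to\kappa a$ in $L^2$ as $T\to\infty$.

The Gaussian fourth-moment formula splits the $H^{-1/2}$ covariance of $\langle a,G_r\rangle G_r$ and $\langle a,G_{r'}\rangle G_{r'}$ into two terms.

- The first pairs the two scalars and the two vectors. By (14) and (15) it is $O\big((rr')^{-3/2}\langle r-r'\rangle^{-2}\big)$.
- The second pairs each scalar with the other vector. By (14) it is $O\big((rr')^{-2}\langle r-r'\rangle^{-4}\big)$.

Hence

$$\mathbb E\|F_T-\mathbb EF_T\|_{H^{-1/2}}^2\lesssim\frac1{\log^2T}\int_1^T\!\!\int_1^T\frac{dr\,dr'}{\sqrt{rr'}\,\langle r-r'\rangle^2}\lesssim\frac1{\log T}.$$

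Let $\phi=\chi+\eta X$. The difference $\langle r\rangle^s\phi_r-G_r$ is deterministic and decays rapidly. Replacing the last factor $G_r$ in $F_T$ by $\langle r\rangle^s\phi_r$ therefore changes $F_T$ by a term that tends to zero in mean square.

The resulting vector lies in the closed span of the shells of $\phi$. A subsequence converges almost surely to $\kappa a$ in $H^{-1/2}$. Taking $a=Y_\ell^m/\kappa$ for all $\ell,m$ proves completeness.

For independent volumes $\phi^1,\dots,\phi^M$, use the scalar $\langle a,G^j_r\rangle$ and the vector $(G_r^1,\dots,G_r^M)$. The components other than the $j$-th have mean zero and obey the same variance bound. The limit is therefore $\kappa a$ in position $j$ and zero elsewhere. This proves joint completeness.

**Proof of (ii).** Fix $Y_\ell^m$ and a positive integer $p$. The volumes for which some finite combination of shells lies within $1/p$ of $Y_\ell^m$ in $H^{-1/2}$ form an open set. The complete volumes are the intersection of these countably many sets.

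For density, take a real $\chi\in C_c^\infty(\Omega)$ and $0\le\eta\in C_c^\infty(\Omega)$ with $\eta(0)>0$. The field $X$ is almost surely continuous. By (i), almost surely the volumes $\chi+\varepsilon\eta(k+X)$ are complete for all integers $k$ and all rational $\varepsilon>0$. They tend to $\chi$ as $\varepsilon\to0$. If $\chi\ge0$, they are nonnegative once $k$ is large. ∎
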